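Claude

*Autonomous unpublished manuscript*

UDC 62-506.1 CYBERNETICS AND CONTROL THEORY

# ON THE NUMBER OF FAILURES OF AN ADAPTIVE SYSTEM WITH A SMOOTH IDEAL CONTROL AND A ONE-BIT SIGNAL

**Abstract.** In Yakubovich's theorem on adaptive systems we replace measurement of the error by a bare failure signal, and bound the number of failures. Suppose that an ideal control of Hölder smoothness $\beta$ in $n$ sensor variables satisfies one target inequality with margin $\gamma$. Then the optimal worst-case number of failures of a deterministic system is $\gamma^{-\alpha+o(1)}$, where $\alpha=\max\{n/\beta,\ 1+n(n-1)/((n+1)\beta)\}$. For several inequalities with one common signal we obtain upper and lower bounds whose exponents agree in part of the range.

An adaptive system is intelligent, in the terminology of Yakubovich ⁽¹⁾, if for every admissible value of the unknown parameters it fails only finitely often and eventually stops adjusting itself. Theorem 1 of ⁽¹⁾ constructs such a system when the error can be measured after each step. It does not count the failures. Here the system is told only whether it has failed, and we ask how many failures are needed.

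Suppose that there are $n$ sensors, that the target is ensured by $k$ inequalities, and that an ideal control of Hölder smoothness $\beta>0$ satisfies them with margin $\gamma$. Put $d=\max(n-k,0)$ and

$$\alpha=\max\Big\{\frac n\beta,\ k+\frac{nd}{(n+1)\beta}\Big\},\qquad \beta_0=\begin{cases}\dfrac{n(k+1)}{k(n+1)},&k\le n,\\[2mm] n/k,&k\ge n.\end{cases}$$

We construct a deterministic system with at most $\gamma^{-\alpha-o(1)}$ failures as $\gamma\to0$. No deterministic system achieves a smaller exponent if $k=1$, or $k\ge n$, or $\beta\le\beta_0$. In the other cases a gap remains (see 5°). The main interest lies in smoothness above the Lipschitz level. For $k=1$, $n\ge2$ and $\beta>2n/(n+1)$, the exact exponent is strictly between the evident lower bound $\max(1,n/\beta)$ and the upper bound $1+n/\beta$ supplied by general theory.

When the error is measured, the halving algorithm ⁽²⁾ on a $\gamma$-net ⁽³⁾ gives the order $\gamma^{-n/\beta}$. (For learning from the sign of the error see ⁽⁴,⁵⁾; for mistake bounds in control from observed transitions see ⁽⁶⁾.) For a bare failure signal the closest results are those on bandit feedback ⁽⁷⁻¹⁰⁾. There the number of mistakes is multiplied by roughly the number of possible answers, here $\gamma^{-k}$, and for general classes this factor cannot be removed. That approach already shows that the failures are finite in number. It gives the exponent $k+n/\beta$, the best we know how to derive from published work, and $\alpha$ is smaller for all $n,k,\beta$.

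**1°.** We keep the scheme of ⁽¹⁾. The coordinates $x_t$ of the robot and the environment $s_t$ obey equations $x_{t+1}=X(x_t,u_t)$ and $s_{t+1}=S(x_t,s_t)$, $t=0,1,\dots$, where $u_t$ is the control. The robot sees the sensor $\sigma_t=\sigma(x_t,s_t)$, which after a change of scale lies in $[0,1]^n$. A target condition (t.c.) is imposed on each step, and a step that violates it is a *failure*. The functions above, the t.c. and the initial state may depend on an unknown parameter $\xi\in\mathfrak M$.

After each step the robot receives a signal $b_t\in\{0,1\}$. The *brain equations*

$$u_t=u(\sigma_t,\tau_t),\qquad \tau_{t+1}=T(\sigma_t,\sigma_{t+1},b_t,\tau_t)$$

and the initial *tactic* $\tau_0$ are deterministic and do not depend on $\xi$. The robot is *intelligent in* $\mathfrak M$ if for each $\xi$ there are finitely many failures and $\tau_t$ is eventually constant.

For a vector or matrix, $|\cdot|$ is the largest modulus of an entry. Let $p=\lceil\beta\rceil-1$. For $f:[0,1]^n\to\mathbb R^k$, let $\|f\|_\beta$ be the least number bounding $f$, its partial derivatives of order at most $p$, and the Hölder constants, with exponent $\beta-p$, of its derivatives of order $p$. Put $\mathcal F=\{f:\|f\|_\beta\le1\}$.

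Throughout, $0<\gamma\le1/16$ and $L=\ln(1/\gamma)$. The letter $C$ denotes positive constants that depend only on $n,k,\beta$ and on the number $\Lambda$ introduced in 3°.

**2°. The "marksman" robot (M).** A list of points $\sigma^0,\dots,\sigma^{N-1}$ of $[0,1]^n$ is fixed. The environment is the counter $s_t=t \bmod N$, and $\sigma_t=\sigma^{s_t}$. The unknown parameter is a function $f\in\mathcal F$. The control is a shot $u_t\in[-1,1]^k$, with $x_{t+1}=u_t$, and the t.c. is $|u_t-f(\sigma_t)|<2\gamma$. The signal $b_t$ equals 1 exactly when the t.c. fails. Thus M learns neither the size nor the direction of a miss. This robot will furnish the lower bounds in 4°.

**3°.** In the general case we impose four conditions.

(I). There is a new control $v\in\{v\}\subset\mathbb R^q$, with $u=u(v)$, such that step $t$ satisfies the t.c. whenever

$$|(c_j,v_t)-\varphi^j_t|<\varepsilon_j,\qquad j=1,\dots,k.\tag{1}$$

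The vectors $c_j$ are known, and the numbers $\varphi_t^j$ depend on the motion and on $\xi$.

(II). There is an ideal control $V(\sigma,\xi)\in\{v\}$ such that $|(c_j,V(\sigma_t,\xi))-\varphi_t^j|<\varepsilon_j-\gamma$ for all $j$, at every step of every motion.

(III′). If (1) holds, then $b_t=0$. If the t.c. fails, then $b_t=1$.

(IV$_\beta$). Each map $f_\xi(\sigma)=\big((c_j,V(\sigma,\xi))\big)_{j=1}^k$ extends to $[0,1]^n$ with $\|f_\xi\|_\beta\le\Lambda$, where $\Lambda\ge1$.\*

The numbers $\beta,\gamma,\Lambda$ are known to the designer. Robot M satisfies these conditions with $\varphi_t=f(\sigma_t)$, $\varepsilon_j=2\gamma$ and $\Lambda=1$.

**Theorem 1.** *Under conditions* (I), (II), (III′), (IV$_\beta$) *there are brain equations, with a finite set of tactics, that make the robot intelligent in $\mathfrak M$. The tactic changes only at steps with $b_t=1$. For every $\xi\in\mathfrak M$ the number of these steps, and hence the number of failures, is at most*

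$$\gamma^{-\alpha}\exp\big(C\sqrt{L\ln L}\,\big).\tag{2}$$

**Proof.** The brain will name a *guess* $y_t\in\mathbb R^k$. It then applies a control $v_t\in\{v\}$ with $|(c_j,v_t)-y_t^j|\le\gamma/2$ for all $j$, or any fixed control if there is none. If $|y_t-f_\xi(\sigma_t)|\le\gamma/2$, such a control exists, since the ideal control is one. In that case (II) gives (1), so $b_t=0$.

Divide the guesses and $f_\xi$ by $\Lambda$, and write $\gamma$ again for $\gamma/(2\Lambda)$. This affects only the constant in (2). We now have an unknown $f\in\mathcal F$, and a *miss*, meaning $b_t=1$, can occur only if $|y_t-f(\sigma_t)|>\gamma$.

Put $\theta=\min(\beta,\beta_0)$, so that $\theta<2$. The definitions give

$$k\theta+kn\max(\theta-1,0)\le n,\qquad \alpha=k+\frac{n-k\theta}{\beta},\tag{3}$$

with equality in the first relation when $\theta=\beta_0$. We shall use only smoothness $\theta$ on large cubes, and the full smoothness $\beta$ on the smallest ones.

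*Labels.* Fix an integer $m\ge3$. Partition $[0,1]^n$ into nested cubes, those of level $j$ having side $m^{-j}$. Each cube has $B=m^n$ subcubes of the next level.

Let $Q$ have side $\ell$ and center $\sigma_Q$. A *label* on $Q$ is an affine map $a(\sigma)=a_0+a_1(\sigma-\sigma_Q)$ into $\mathbb R^k$. It is *true* if

$$|f(\sigma_Q)-a_0|\le \ell^\theta,\qquad |f'(\sigma_Q)-a_1|\le \ell^{\theta-1}.$$

When $\theta\le1$ we take $a_1=0$ and omit all inequalities containing $f'$. The zero label on the whole cube is true.

If $\theta\le1$, then $f$ is Hölder with exponent $\theta$ and constant $C$. If $\theta>1$, then $f'$ is Hölder with exponent $\theta-1$ and constant $C$. A true label therefore satisfies

$$|f(\sigma)-a(\sigma)|\le C\ell^\theta,\qquad |f'(\sigma)-a_1|\le C\ell^{\theta-1}\qquad(\sigma\in Q).\tag{4}$$

Apply (4) at the center of a subcube $Q'$. Cover the possible values of $f$ there by cubes of radius $(\ell/m)^\theta$, and those of $f'$ by cubes of radius $(\ell/m)^{\theta-1}$. This gives a fixed list of labels on $Q'$, the *refinements* of $a$, one of which is true if $a$ is true. Their number is at most $Cm^{k\theta+kn\max(\theta-1,0)}$. By (3) it is bounded by an integer $K\le Cm^n$.

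*Tests.* A *test* of a list of labels on $Q$ is a finite-state procedure with three properties:

- until it halts, it names a guess for every sensor in $Q$;
- its state changes only after a miss;
- it never halts if some label in the list is true.

A test may halt at once. Its *cost* is the largest number of misses it can incur. By descending induction on $j$, we construct a test of cost at most $T_j$ for every list of at most $K$ labels on a cube of level $j$.

*The last level.* On a cube of side $\ell$, the Taylor polynomial of degree $p$ approximates $f$ within $C_1\ell^\beta$, for a constant $C_1\ge1$. Let $D$ be the least integer with $C_1m^{-D\beta}\le\gamma/4$. Then

$$\gamma^{-1/\beta}\le m^D\le Cm\gamma^{-1/\beta},\qquad D\le 1+CL/\ln m.\tag{5}$$

Let $Q$ have level $D$. Rounding the Taylor coefficients gives a set $\mathcal P$ of polynomial maps, with $\ln\#\mathcal P\le CL$, such that each $f\in\mathcal F$ is within $\gamma/2$ on $Q$ of some $P_f\in\mathcal P$.

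Call $P\in\mathcal P$ a *candidate* if, for some label $a$ in the list, $|P-a|\le Cm^{-D\theta}+\gamma/2$ on $Q$, with $C$ taken from (4). By (5), and since $\theta\le\beta$, the values of the candidates at any $\sigma\in Q$ are covered by at most

$$R=CK\gamma^{-k(1-\theta/\beta)}$$

cubes of radius $\gamma/2$. We use the usual plurality vote. The guess is the center of the covering cube that contains the values of the most remaining candidates. After a miss these candidates are removed, and the test halts when none remain.

If some label is true, then $P_f$ is a candidate. It is never removed, because a guess within $\gamma/2$ of $P_f(\sigma)$ cannot be a miss. Each miss removes at least the fraction $1/R$ of the remaining candidates, so the cost is at most $1+R\ln\#\mathcal P$. We may therefore take

$$T_D=Cm^nL\,\gamma^{-k(1-\theta/\beta)}.\tag{6}$$

*From level $j$ to level $j-1$.* Take a list of at most $K$ labels on a cube $Q$ of level $j-1$. Distribute the $B$ subcubes among the labels as evenly as possible. Each subcube starts a *run*, namely a test of the refinements of its own label. A sensor in $Q$, and the signal that follows, are passed to the current run of the subcube containing that sensor.

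When a run halts, its label is struck out and all runs for that label are abandoned. The freed subcubes are attached, one at a time, to a remaining label that has the fewest subcubes, and they start new runs. Ties and simultaneous halts are resolved in a fixed order. The test on $Q$ halts when no label remains. (This balancing rule, and the use of a tree of large degree, are borrowed from work on the Write-All problem in parallel computation ⁽¹¹,¹²⁾.)

A true label has a true refinement on *every* subcube. None of its runs can halt, so it is never struck out. The procedure is therefore a test.

The numbers of subcubes attached to the remaining labels always differ by at most one. Hence striking out one of $i$ remaining labels frees at most $B/i+1$ subcubes. The number of runs ever started is at most

$$B+\sum_{i=2}^K\Big(\frac Bi+1\Big)\le K+B(1+\ln K)\le Cm^n\ln m.$$

Each miss belongs to exactly one run. So we may take $T_{j-1}=(Cm^n\ln m)\,T_j$.

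*The brain.* Run the test of the zero label on the whole cube, and let the tactic be its state. This label is true, so the test never halts. By (3), (5) and (6), the number of misses is at most

$$(Cm^n\ln m)^D\,T_D\le C(C\ln m)^D\,m^{2n}L\,\gamma^{-\alpha}.$$

Choose $m=\lceil\exp\sqrt{L\ln L}\,\rceil$. Then $D\le C\sqrt{L/\ln L}$ and $\ln(C\ln m)\le C\ln L$, which gives (2). ∎

**4°.** For the lower bounds the environment need not react to the robot. One list of sensors, known in advance, works against all brain equations.

**Theorem 2.** *Let $\gamma$ be sufficiently small in terms of $n,k,\beta$. The list of robot* M *can be chosen so that, for any deterministic brain equations, there is an $f\in\mathcal F$ for which the first $N$ steps are all failures. Each of the following can be achieved:*

*(a) $N\ge C^{-1}\gamma^{-\max(k,\,n/\beta)}$;*

*(b) if $k<n$, then $N\ge C^{-1}L^{-1/(d+2)}\gamma^{-\alpha'}$, where $\displaystyle\alpha'=k+\frac{d(d+1)}{(d+2)\beta}$;*

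*(c) if $k<n$ and $\beta>\beta_0$, then $N\ge C^{-1}\gamma^{-n/\beta-\eta}$, where $\displaystyle\eta=\frac{2k(1-\beta_0/\beta)}{kn+2}>0$.*

**Proof.** Present the list to the brain, with $b_t=1$ at every step, and record its controls $y_0,\dots,y_{N-1}$. Suppose that $f\in\mathcal F$ satisfies

$$|f(\sigma^t)-y_t|>2\gamma\qquad(0\le t<N).\tag{7}$$

Then the recorded history is the actual history for this $f$, and all $N$ steps are failures. It is thus enough to find a list for which (7) has a solution $f\in\mathcal F$ whatever the $y_t$.

If $N(4\gamma)^k<1$, a comparison of volumes gives a constant solution. This proves the bound $C^{-1}\gamma^{-k}$ in (a).

*Local corrections.* Let $A\ge1$ be a large constant and $g=1/\lfloor(A\gamma)^{-1/\beta}\rfloor$. Then $(A\gamma)^{1/\beta}\le g\le2(A\gamma)^{1/\beta}$. Divide $[0,1]^n$ into cubes $Q=z_Q+g[0,1]^n$. Fix a smooth function $\psi$, supported in $(0,1)^n$ and equal to 1 on $J=[1/4,3/4]^n$. For numbers $0\le w_Q\le5n\gamma$ put

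$$w(\sigma)=(1,0,\dots,0)\sum_Q w_Q\,\psi\big((\sigma-z_Q)/g\big).$$

Its derivatives of order $i\le p+1$ are bounded by $C\gamma g^{-i}$. Hence $\|w\|_\beta\le C\gamma g^{-\beta}$, with $C$ independent of $A$. Fix $A$ so that $\|w\|_\beta\le1/2$.

Given points $\omega_1,\dots,\omega_W\in J$, let the list consist of all the points $z_Q+g\omega_i$. Thus $N=Wg^{-n}$. Call an entry $\sigma^t$ *near* for an affine map $P$ if $|P(\sigma^t)-y_t|\le(5n+2)\gamma$.

Suppose that $\|P\|_\beta\le1/2$ and that each cube contains at most $n$ near entries. We claim that (7) has a solution $f=P+w$ with $w_Q\in\{0,5\gamma,\dots,5n\gamma\}$. Indeed, an entry that is not near satisfies (7) for all these values. A near entry excludes at most one of them, since they are spaced more than $4\gamma$ apart. So one of the $n+1$ values remains in each cube.

Taking $W=1$ and $P=0$, we get $N=g^{-n}$. This completes (a).

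*A random affine map.* Let the components of $P$ be $\kappa\,\big(\zeta^j,(1,\sigma)\big)$, where $\zeta^1,\dots,\zeta^k$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$. Choose the constant $\kappa>0$ so that $\|P\|_\beta\le1/2$ with probability at least $3/4$.

Let $2\le r\le n+1$. We estimate the probability that $r$ given entries of one cube are all near. (Passing from an affine map to its values at several points is a familiar device in the theory of plane transforms ⁽¹³⁾.) Let the entries be $\pi_l=z_Q+g\omega_{i_l}$, with $i_1<\dots<i_r$. For $l\ge2$, let $h_l$ be the Euclidean distance from $\omega_{i_l}$ to the affine hull of $\omega_{i_1},\dots,\omega_{i_{l-1}}$.

Conditionally on $P(\pi_1),\dots,P(\pi_{l-1})$, the components of $P(\pi_l)$ are independent and normal. Their standard deviation is $\kappa$ times the distance from $(1,\pi_l)$ to the linear span of the vectors $(1,\pi_i)$, $i<l$. For $l=1$ this distance is at least 1.

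For $l\ge2$ it is at least $gh_l/\sqrt{n+1}$. To see this when $h_l>0$, let $\nu$ be the unit vector along the perpendicular from the affine hull of $\pi_1,\dots,\pi_{l-1}$ to $\pi_l$. The vector $(-(\nu,\pi_1),\nu)$ is orthogonal to the span and has length at most $\sqrt{n+1}$. Its scalar product with $(1,\pi_l)$ is $gh_l$.

Put $\lambda=\gamma/g$. Multiply the conditional probabilities, and sum over all cubes and all choices of indices. The probability that some cube contains $r$ near entries is then at most

$$Cg^{-n}\gamma^k\,\Sigma_r,\qquad \Sigma_r=\sum_{i_1<\dots<i_r}\ \prod_{l=2}^r\min(1,\lambda/h_l)^k.\tag{8}$$

This bound does not depend on the $y_t$. If it is at most $1/2$, then for any $y_t$ a suitable $P$ exists, and (7) has a solution. It remains to choose the points $\omega_i$.

*Proof of (b).* Take $r=d+2$, which is at most $n+1$. Choose the $\omega_i$ independently and uniformly in $J$. The affine hull of $l-1$ points has codimension at least $n-l+2$. So, conditionally on those points,

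$$\Pr(h_l\le z)\le C\min(1,z)^{\,n-l+2}.$$

We also have

$$\mathbb E\min(1,\lambda/h_l)^k=k\lambda^k\int_\lambda^\infty z^{-k-1}\Pr(h_l\le z)\,dz.$$

For $l<r$ we have $n-l+2>k$, and this expectation is at most $C\lambda^k$. For $l=r$ we have $n-l+2=k$, and it is at most $C\lambda^kL$, because $\lambda\ge\gamma$. Hence some choice of the points gives $\Sigma_r\le CW^r\lambda^{k(r-1)}L$.

With this choice, the bound (8) is at most $1/2$ provided that

$$W\le W_0=C^{-1}\gamma^{-k}g^{(n+k(r-1))/r}L^{-1/r}.$$

Take $W=\max(1,\lfloor W_0\rfloor)$; the case $W=1$ was settled above. Then

$$N\ge\tfrac12W_0\,g^{-n}\ge C^{-1}\gamma^{-k}g^{-d(r-1)/r}L^{-1/r}.$$

Since $g\le C\gamma^{1/\beta}$ and $r=d+2$, this is (b).

*Proof of (c).* Take $r=n+1$, and let $\omega_i$ have the coordinates $\frac14+\frac12(i/W)^j$, $j=1,\dots,n$. The product $h_2\cdots h_{n+1}$ is $2^{-n}$ times a Vandermonde determinant, so it is at least $2^{-n}W^{-n(n+1)/2}$. The bound (8) is therefore at most

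$$Cg^{-n(k+1)}\gamma^{k(n+1)}W^{(n+1)(1+kn/2)}\le C\Big(\gamma^{k(1-\beta_0/\beta)}\,W^{1+kn/2}\Big)^{n+1}.$$

We may thus take $W=\lfloor C^{-1}\gamma^{-\eta}\rfloor$, which gives (c). ∎

**5°.** In the case of one inequality, $d=n-1$. For $n\ge2$ the exponent $\alpha'$ equals the second term in the definition of $\alpha$, and for $n=1$ part (a) suffices. The two theorems therefore give the following.

**Corollary.** *Let $k=1$, and fix $n,\beta,\Lambda$. The least number of failures that deterministic brain equations can guarantee, for the worst robot satisfying* (I), (II), (III′), (IV$_\beta$)*, is $\gamma^{-\alpha+o(1)}$ as $\gamma\to0$, where*

$$\alpha=\begin{cases}\dfrac n\beta,&\beta\le\dfrac{2n}{n+1},\\[3mm]1+\dfrac{n(n-1)}{(n+1)\beta},&\beta\ge\dfrac{2n}{n+1}.\end{cases}$$

For example, for $n=\beta=2$ the exponent is $4/3$. With a measured error it is 1, and the general bound for a one-bit signal gives 2.

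The exponent of the Corollary is also exact for any fixed $k$, if the robot is told which of the inequalities (1) were violated and can set the forms $(c_j,v)$ independently. For the upper bound, run $k$ copies of the scalar brain. For the lower bound, let all components of $f$ but the first vanish.

With one common signal, Theorem 2(a) shows that $\alpha$ is exact whenever $k\ge n$ or $\beta\le\beta_0$. Theorem 1 and parts (a) and (c) of Theorem 2 show, for all $n$ and $k$, that the exponent $n/\beta$ is attainable with one bit if and only if $\beta\le\beta_0$.

For $2\le k<n$ and $\beta>\beta_0$ we have not determined the exact exponent. It lies between $\alpha'$ and $\alpha$, which differ by $d(k-1)/((d+2)(n+1)\beta)$. The lower bounds are not claimed for randomized brain equations.

## CITED LITERATURE

1. V. A. Yakubovich, On the theory of adaptive systems, *Dokl. Akad. Nauk SSSR*, **182** (1968).
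2. N. Littlestone, *Machine Learning*, **2** (1988).
3. A. N. Kolmogorov, V. M. Tikhomirov, *Uspekhi Mat. Nauk*, **14**, No. 2 (1959).
4. J. Mao, R. Paes Leme, J. Schneider, Contextual pricing for Lipschitz buyers, NeurIPS (2018).
5. A. Liu, R. Paes Leme, J. Schneider, Optimal contextual pricing and extensions, arXiv:2003.01703.
6. D. Ho, H. M. Le, J. C. Doyle, Y. Yue, Online robust control of nonlinear systems with large uncertainty, arXiv:2103.11055.
7. P. Auer, P. M. Long, *Machine Learning*, **36** (1999).
8. P. M. Long, *Theoret. Comput. Sci.*, **808** (2020).
9. J. Geneson, *Theoret. Comput. Sci.*, **874** (2021).
10. Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Bandit-feedback online multiclass classification: variants and tradeoffs, arXiv:2402.07453.
11. P. C. Kanellakis, A. A. Shvartsman, Efficient parallel algorithms on restartable fail-stop processors, PODC (1991).
12. R. J. Anderson, H. Woll, *SIAM J. Comput.*, **26** (1997).
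13. S. W. Drury, *Illinois J. Math.*, **28** (1984).

---

\* Conditions (I) and (II) are those of ⁽¹⁾. Condition (II) is written in the form in which the proof there uses it, with the values $\varphi_t^j$ of the actual motion. Condition (III) of ⁽¹⁾ makes $\varphi^j_t$ a known function of $v_t,\sigma_t,\sigma_{t+1}$. The brain can then compute for itself whether (1) was violated, so (III) implies (III′). Condition (IV) of ⁽¹⁾ bounds the ideal control and its first derivatives. Read as a uniform Lipschitz bound, which is automatic for a convex sensor set, it gives (IV$_1$). With these readings, our Theorem 1 contains Theorem 1 of ⁽¹⁾.
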